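\documentclass{llncs}
\usepackage{amsmath,amssymb,graphicx}
\newcommand{\coef}{\operatorname{coef}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\begin{document}
\title{Exact Threshold of Strictly Regular Random $3$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider random $3$-SAT formulas in which every literal occurs exactly $r$
times. The first moment method shows that they are unsatisfiable for $r\ge6$.
Rathi, Aurell, Rasmussen and Skoglund used the second moment method to show
satisfiability with positive probability for $r=4$. Their method fails for
$r=5$. We close the gap: the formulas are satisfiable with high probability if
and only if $r\le5$. The largest clause density known to be satisfiable in this
model thus rises from $8/3$ to the optimal value $10/3$.

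The proof applies the second moment method to a signed quantity, the Euler
characteristic of the set of solutions. For $r=5$ and $n$ variables, we show
that its absolute value is typically of order $e^{\Sigma n}$, where
$\Sigma=0.0179\ldots$ is the complexity predicted by survey propagation.
\end{abstract}

\section{Regular Formulas and Motivation}

A $3$-SAT formula on $n$ variables is \emph{strictly regular} of degree $r$ if
each of its $2n$ literals occurs $r$ times. It has $m=\alpha n$ clauses, where
$\alpha=2r/3$. To generate such a formula, give $r$ slots to each literal and
three slots to each clause, and match the two sets of $N=2rn$ slots by a uniform
permutation $\Pi$. We fix $r$ and let $n\to\infty$ with $m$ integral. The
probability that no clause repeats a variable is bounded away from zero, so
statements which hold with high probability (w.h.p.) also hold for simple
formulas. We write $h(x)=-x\ln x-(1-x)\ln(1-x)$.

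Regular formulas were introduced by Boufkhad, Dubois, Interian and Selman
\cite{BDIS} as a source of hard instances. They obtained the bounds $2.46$ and
$3.78$ on the critical density. Rathi, Aurell, Rasmussen and Skoglund
\cite{RARS} computed two moments of the number of solutions and reached $r=4$,
that is $\alpha=8/3$, with positive probability. Since $r=6$ gives $\alpha=4$,
the remaining case is $r=5$. Castellana and Zdeborov\'a \cite{CZ} found a
positive survey propagation complexity, $0.018$, in this case, which predicts
satisfiability.

For sufficiently large clause length $k$, the regular threshold was located by
Coja-Oghlan and Panagiotou \cite{CP}. Coja-Oghlan and Wormald \cite{CW} found
the distribution of the number of solutions slightly below it. For the uniform
model, Achlioptas and Vorobyev \cite{AV} recently determined the threshold for
every $k\ge3$ by a computer-assisted proof. None of these results covers regular
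$3$-SAT, where to our knowledge the bound of \cite{RARS} has remained the best
one.

\begin{theorem}\label{thm:main}
A strictly regular random $3$-SAT formula of degree $r$ is satisfiable w.h.p.\
if $r\le5$ and unsatisfiable w.h.p.\ if $r\ge6$.
\end{theorem}

At $r=5$ the second moment of the number of solutions is exponentially too large
(see Section~\ref{sec:bounds}), so we count something else. Call a partial
assignment $\tau\in\{0,1,*\}^n$ \emph{valid} if it makes some literal of every
clause true, and put
\[
\chi=\sum_{\tau\text{ valid}}(-1)^{\#\{i:\ \tau_i=*\}} .
\]
For a simple formula, $\chi$ is the Euler characteristic of the complex of
subcubes consisting of solutions. Clearly $\chi\neq0$ implies satisfiability.
Let $q_*\in(0.5248,0.525)$ solve $1-q-q^2=(1-q^2)^5$, and put
\[
p_*=(1-q_*^2)^5,\qquad
\Sigma=\ln\bigl(p_*(2-p_*)\bigr)-\tfrac{20}3\ln(1-q_*^3)=0.01791\ldots
\]

\begin{theorem}\label{thm:chi}
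Let $r=5$. Then $E\chi\sim Ke^{\Sigma n}$ for a constant $K\ne0$, and
$\chi/E\chi$ converges in distribution to an almost surely positive random
variable.
\end{theorem}

Kroc, Sabharwal and Selman \cite{KSS} proposed this signed count as a heuristic
estimate of the number of clusters, and observed that belief propagation for it
is survey propagation. Related descriptions by partial assignments appear in
\cite{BZ,MMW}. Moments of an Euler characteristic were computed by physics
methods for a continuous problem in \cite{KD}. Our contribution is a rigorous
bound on $E\chi^2$. The obstacle is that the usual expansion by overlap has
exponentially large cancellations. We expand over the irreducible
representations of the symmetric group instead. Every term is then non-negative
and is given by a two-dimensional integral. The numerical part of the proof
consists of evaluations of explicit elementary functions, collected in
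Table~\ref{tb}.

In the next section we derive exact formulas for both moments. Until
Section~\ref{sec:bounds} we take $r=5$, so that $\alpha=10/3$ and $N=10n$.

\section{First and Second Moment as Contour Integrals}

Let $e_1,e_2$ be the standard basis of $\mathbb C^2$. They stand for a slot
whose literal is true and a slot whose literal is not true. Define
\[
\cV=e_1^{\otimes5}\otimes e_2^{\otimes5}+e_2^{\otimes5}\otimes e_1^{\otimes5}
-e_2^{\otimes10},\qquad
\cC=(e_1+e_2)^{\otimes3}-e_2^{\otimes3}.
\]
Then $\chi=\langle\cV^{\otimes n},\Pi\,\cC^{\otimes m}\rangle$. We regard these
tensors as multilinear forms. Their values with all arguments equal to $(1,\xi)$
and $(1,u)$, respectively, are
\[
V(\xi)=2\xi^5-\xi^{10},\qquad C(u)=1+3u+3u^2 .
\]
Square brackets denote a second system of coordinates. An argument $(y_1,y_2)$
of $\cC$ is written $[y_1+y_2,y_2]$, and an argument $(x_1,x_2)$ of $\cV$ is
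written $[x_1,x_2-x_1]$. This change preserves the bilinear product $x\cdot y$
and the determinants $x\wedge x'$ and $y\wedge y'$.

For Hermitian $2\times2$ matrices put
$V_2(X)=\langle\cV,X^{\otimes10}\cV\rangle$ and
$C_2(Y)=\langle\cC,Y^{\otimes3}\cC\rangle$. Explicitly,
\begin{align}
V_2\begin{pmatrix}1&\bar Q\\Q&R\end{pmatrix}
&=2R^5+2|Q|^{10}-4R^5\operatorname{Re}Q^5+R^{10},\label{eq:V2}\\
C_2\begin{bmatrix}a&\bar q\\q&w\end{bmatrix}
&=a^3-2\operatorname{Re}q^3+w^3.\notag
\end{align}
For $0\le j\le N/2$ let $f_j=\binom Nj-\binom N{j-1}$.

\begin{lemma}\label{lem:exact}
There are binary forms $a_j,b_j$ of degree $N-2j$ with coefficients in
$\mathbb R^{f_j}$, with $a_0=V^n$ and $b_0=C^m$, for which the following holds.

(a) $E\chi=Z_0$ and $E\chi^2=\sum_jE_j$, where $E_j=\|Z_j\|^2/f_j$ and
\begin{equation}\label{eq:int}
Z_j=\frac{N-2j+1}{2\pi}\int_{-\pi}^{\pi}\int_0^{e^{i\phi}\infty}
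\frac{a_j(1,\xi)\otimes b_j(1,u)}{(1+\xi u)^{N-2j+2}}\;\xi\,du\,d\theta,
\qquad \xi=\omega e^{i\theta}.
\end{equation}
Here $\omega>0$ and $\phi=\phi(\theta)$ are arbitrary subject to
$|\theta+\phi|<\pi$.

(b) For all $x,x'\in\mathbb C^2$,
\[
|x\wedge x'|^{2j}\|a_j(x)\|^2\le
\coef\bigl(V_2(xx^*+\epsilon x'x'^*)^n,\epsilon^j\bigr)\le V_2(xx^*+x'x'^*)^n .
\]
The same holds with $b_j,C_2,m$ in place of $a_j,V_2,n$.

(c) $E_j\le V_2(X)^nC_2(X^{-1})^m/f_j$ for every real positive definite $X$.
\end{lemma}

\begin{proof}
We use Schur--Weyl duality \cite{FH}. As a representation of $GL_2\times S_N$,
the space $(\mathbb C^2)^{\otimes N}$ is the orthogonal sum of the spaces
$(\det^j\otimes\operatorname{Sym}^{N-2j})\otimes\mathcal S_j$. The
$\mathcal S_j$ are inequivalent irreducible representations of $S_N$ of
dimension $f_j$, given by real orthogonal matrices, and $\mathcal S_0$ is
trivial.

Let $a_{ji},b_{ji}\in\mathcal S_j$ be the components of $\cV^{\otimes n}$ and
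$\cC^{\otimes m}$ along the orthonormal weight basis of
$\operatorname{Sym}^{N-2j}$. Then $\chi=\sum_{j,i}\langle a_{ji},\Pi
b_{ji}\rangle$. Schur orthogonality gives the two moments, with
$Z_j=\sum_ia_{ji}\otimes b_{ji}$. Put
\[
a_j(x)=\sum_i\binom{N-2j}i^{1/2}a_{ji}\,x_1^{N-2j-i}x_2^i ,
\]
and define $b_j$ likewise. Formula (\ref{eq:int}) follows from
$(l+1)\int_0^\infty z^i(1+z)^{-l-2}dz=1/\binom li$, where the ray of integration
may be rotated by any angle less than $\pi$.

For (b), let $g$ have rows $x,x'$. The squared norm of the part of
$g^{\otimes N}\cV^{\otimes n}$ with exactly $j$ factors $e_2$ is the stated
coefficient. The highest weight vectors of the $j$th summand have exactly $j$
factors $e_2$, and the component along them is $(\det g)^ja_j(x)$.

For (c), write $X=g^Tg$. Applying $g^{\otimes N}$ to $\cV^{\otimes n}$ and
$(g^{-T})^{\otimes N}$ to $\cC^{\otimes m}$ changes neither $\chi$ nor $Z_j$. By
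the Cauchy--Schwarz inequality, $\|Z_j\|$ is at most the product of the norms of
the two new tensors. \qed
\end{proof}

In the next section we choose the contour in (\ref{eq:int}) and show that only
small values of $j$ matter.

\section{Growth Rate of Second Moment}

Put $J=j/n$ and $M=10-2J$. Our choices depend on two parameters $q,w$ with
$d=w-q^2>0$. Define $Q=1-q^2$, $R=1-2q^2+w^2$ and
\begin{gather*}
Y=\begin{bmatrix}1&q\\q&w\end{bmatrix},\qquad
X=\begin{bmatrix}1&-q^2\\-q^2&w^2\end{bmatrix}
=\begin{pmatrix}1&Q\\Q&R\end{pmatrix},\\
Z_v=V_2(X),\qquad Z_c=C_2(Y)=\operatorname{tr}YX,\qquad
S=\ln Z_v-\tfrac{20}3\ln Z_c .
\end{gather*}
The eigenvalues of $YX$ are $(1-\delta)Z_c$ and $\delta Z_c$, where
$\delta\le1/2$ and
\[
\delta(1-\delta)=d^2(w+q^2)/Z_c^2 .
\]
Put $J(w)=10\delta$. Each row of Table~\ref{tb} fixes $q$ and an interval
$[w_1,w_2]$. Write $J_i=J(w_i)$, and likewise $S_i$ and $R_i$. The intervals
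$[J_1,J_2]$ cover $[0,2.39]$. Given $0<J\le2.39$, we choose a row with
$J_1\le J\le J_2$ and a point $w$ in its interval with $J(w)=J$.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{$
\begin{array}{|c|cc|cc|rr|r|ccc|ccc|c|}
\hline
q&w_1&w_2&J_1&J_2&S_1&S_2&\bar S&\bar v&\underline\eta&c&b&\Lambda&\mu&\cE\\
\hline
q_*&q_*^2&.312&0&.014&2\Sigma&&&.525&.260&.280&2.25&.305&.035&0\\
.525&.31&.34&.013&.046&.0348&.0326&.0353&.515&.251&.302&2.25&.319&.035&0\\
.55&.36&.40&.043&.126&.0332&.0296&.0350&.532&.259&.273&2.25&.298&.035&0\\
.55&.40&.45&.126&.293&.0296&.0257&.0336&.521&.233&.310&2.25&.299&.036&.001\\
.57&.46&.50&.279&.466&.0304&.0286&.0342&.530&.232&.278&2.25&.281&.035&0\\
.57&.50&.54&.466&.694&.0286&.0254&.0319&.523&.207&.294&2.25&.271&.035&.003\\
.58&.545&.58&.692&.925&.0292&.0233&.0308&.528&.193&.276&2.25&.251&.034&.004\\
.59&.58&.61&.891&1.110&.0283&.0194&.0286&.537&.182&.253&2.2&.228&.030&.005\\
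.60&.61&.64&1.075&1.309&.0252&.0111&.0252&.548&.168&.230&2&.195&.020&.009\\
.62&.645&.68&1.279&1.572&.0226&-.0052&.0227&.570&.154&.187&2&.163&.020&.009\\
.64&.685&.72&1.545&1.854&.0090&-.0339&.0091&.595&.133&.150&1.75&.119&.012&.015\\
.64&.72&.75&1.854&2.115&-.0339&-.0772&-.0338&.608&.090&.150&1.5&.085&.0063&.065\\
.64&.75&.77&2.115&2.285&-.0772&-.1084&-.0771&.619&.057&.150&1.4&.066&.0048&.108\\
.64&.77&.783&2.285&2.393&-.1084&-.1292&-.1083&.628&.033&.150&1.4&.056&.0052&.142\\
\hline
\end{array}$}
\medskip
\caption{The entries $q,w_1,w_2,b$ are chosen and the others are computed from
them. The bounds $\bar S,\bar v,c,\mu,\cE$ are rounded up, and
$\underline\eta,\Lambda$ are rounded down. Below the first row,
$\bar S+\cE\le0.0353<2\Sigma$.}\label{tb}
\end{table}

Consider the equations
\begin{equation}\label{eq:veta}
\eta=\frac{q^2-w^2v_0}{1-q^2v_0},\qquad v_0=q-\frac{d\eta}{1-q\eta}.
\end{equation}
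They say that $Xy_0=(1-q^2v_0)x_0$ and $Yx_0=(1-q\eta)y_0$, where $y_0=[1,v_0]$
and $x_0=[1,-\eta]$. Since $w^2<q$ in every row, substituting the first equation
into the second gives an increasing map of $[0,q]$ into itself. At a fixed point
we have $0<\eta\le q^2$, and the eigenvalue of $YX$ is at least
$(1-q^3)^2>Z_c/2$. Hence the fixed point is unique, and $y_0$ is the leading
eigenvector. We take $\omega=1-\eta$, so that $x_0=(1,\omega)$. Let
$\underline v=0.6$ in the last row and $\underline v=0.5$ in the others.

\begin{lemma}\label{lem:rows}
In every row, $\underline v\le v_0\le\bar v$, $\eta\ge\underline\eta$ and
$4Q^5R^5/Z_v\le c$. Below the first row, $S\le\bar S$. In the first row,
$S\le2\Sigma-c_0J$ for a constant $c_0>0$.
\end{lemma}

\begin{proof}
Substitute a constant for $v_0$ in the first equation of (\ref{eq:veta}). Then
$\eta$ is concave and decreasing in $w$, and $d\eta/(1-q\eta)$ is log-concave in
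$w$. It follows that $v_0\le\bar v$ need only be checked at $w_1$ and $w_2$.
Substituting $(\bar v,w_2)$ gives $\underline\eta$. For $v_0\ge\underline v$,
one checks $d\eta/(1-q\eta)\le q-\underline v$ with $d$ taken at $w_2$ and
$\eta$ at $(\underline v,w_1)$. The ratio $4Q^5R^5/Z_v$ increases in $R$ until
$R^5=\sqrt2Q^5$ and then decreases. This gives $c$.

As a function of $\ln R$, the quantity $\ln Z_v$ is convex, because $4Q^5<2$.
The second derivative of $\ln Z_c$ with respect to $\ln R$ is
\[
\frac{3wR}{2Z_c}-\Bigl(\frac{3wR}{2Z_c}\Bigr)^2+\frac{3R^2}{4wZ_c}.
\]
Below the first row this is at most $5/4$. Indeed, the inequality
$R^2-w^4\le\frac43w(1-2q^3)$ is convex in $w$ and holds at the endpoints.
Therefore
\[
S\le\max_{0\le t\le1}
\bigl\{(1-t)S_1+tS_2+4.2\,t(1-t)\ln^2(R_2/R_1)\bigr\}\le\bar S .
\]

In the first row put $K_1=1-2Q^5+R^5$ and $T=K_1R^4Z_c/Z_v$. Then
$dS/dw=20w(T-w)/Z_c$. At $w=q_*^2$ we have $S=2\Sigma$, and the equation for
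$q_*$ gives $T=w$. On the whole row,
\begin{align*}
\frac{d\ln T}{d\ln w}
&=\frac{2w^2}R\Bigl(4+\frac{5R^5}{K_1}-\frac{10R^5K_1}{Z_v}\Bigr)
+\frac{3w^3}{Z_c}\\
&\le0.357\,(4+0.38-1.97)+0.124<0.99,
\end{align*}
since each of the four fractions increases with $w$. So
$S\le2\Sigma-\Omega(d^2)$, while $J=O(d^2)$. \qed
\end{proof}

For a real positive definite $Y'$ and a real vector $y$, define
\[
\cF(Y',y)=\alpha\ln C_2(Y')-J\ln\det Y'+M\ln(y^TY'^{-1}y)-2M\ln(x_0\cdot y).
\]
This function is invariant under positive scaling of either argument. It is
stationary at $(Y,y_0)$, because $\nabla C_2(Y)=3X$, the vector $Y^{-1}y_0$ is
parallel to $x_0$, and
$YX/Z_c=\delta I+(1-2\delta)y_0x_0^T/(x_0\cdot y_0)$. Put
\[
G_c=\cF(Y,y_0),\qquad G_v=\ln Z_v-J\ln\det X+M\ln(x_0^TX^{-1}x_0).
\]
The eigenvector relations give
\begin{equation}\label{eq:value}
G_v+G_c-10h(\delta)=S .
\end{equation}

We next bound the clause factor in (\ref{eq:int}). For $u=se^{i\phi}$ write
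\[
v=\frac s{1+s},\qquad t=v^3,\qquad \gamma=1-\cos\phi,\qquad
f(v,\phi)=-\ln\frac{|C(u)|^2}{C(s)^2}.
\]
Also put $t_0=v_0^3$ and
\begin{gather*}
\lambda=\frac{v_0^2-\eta}{(1-\eta v_0)\sqrt{v_0}},\qquad
\kappa=3.59\,(\alpha-J)^{2/3}(M\eta)^{1/3},\\
U(v)=v(1-v)-\tfrac32\lambda^2(1-v)^2 .
\end{gather*}
Let $\bar\lambda$ be the value of $\lambda$ at $(\bar v,\underline\eta)$. It is
less than $1/2$ in every row.

\begin{lemma}\label{lem:clause}
We have $0<\lambda\le\bar\lambda$ and
\[
\tfrac1n\ln\|b_j(1,u)\|^2-2M\ln(1+\omega s)\le
G_c-D-(\alpha-J)f(v,\phi)-0.9J\gamma\max\{U(v),0\},
\]
where $D=\max\{\kappa(t-t_0)^2,\ \frac43M\eta v_0(1-v/v_0)^2\}$.
\end{lemma}

\begin{proof}
For $y=[y_1,y_2]$, apply Lemma~\ref{lem:exact}(b) with
$y'=\zeta[y_2^2,y_1^2]-\sigma y$. Write $A=\zeta^2y_1y_2$ and
$B=\zeta^3(y_1^3+y_2^3)$. Evaluating $\cC$ on $y$ and $y'$ gives
\begin{gather}
\tfrac1n\ln\|b_j(y)\|^2\le
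2(\alpha-J)\ln|y_1^3-y_2^3|-2J\ln|\zeta|+\alpha\ln\Phi,\label{eq:Phi}\\
\Phi=1+3|\sigma|^2+3|A-\sigma^2|^2+|B-3\sigma A+\sigma^3|^2.\notag
\end{gather}
For real data, the right side of (\ref{eq:Phi}) equals
$\cF(yy^T+y'y'^T,y)+2M\ln(x_0\cdot y)$.

\emph{Step 1: the point $v_0$.} The matrix $Y$ is proportional to
$y_0y_0^T+y'y'^T$, where $y'$ is a positive multiple of $[\eta,1]$. This
corresponds to
\[
\zeta=\frac{\sqrt d\,\bigl(1+(q-v_0)^2/d\bigr)}{1-t_0},\qquad
\sigma=\lambda\sqrt A .
\]
We have $d\le0.374$ and $(q-v_0)/d\le q^2/(1-q^3)\le0.56$. Hence
\[
B\le0.374^{3/2}(1+t_0)\Bigl(\frac{1+0.56(0.64-v_0)}{1-t_0}\Bigr)^3<0.7,
\]
since the middle expression increases on $0.5\le v_0\le0.628$. In particular
$A\le(B/2)^{2/3}<1/2$.

The numbers $A'=A-\sigma^2$ and $B'=B-3\sigma A+\sigma^3$ are positive multiples
of $v_0-\eta^2$ and $1-\eta^3$, so they are positive. Stationarity of $\cF$
gives $\partial\Phi/\partial\sigma=0$, that is $\sigma(1-2A')=A'B'$. Hence
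$\lambda>0$, and then $\lambda\le\bar\lambda$ by monotonicity. Finally,
$t_0\ge1/8$ gives $\sqrt A\ge\frac23B^{1/3}$. So
$\sigma B'\le\lambda B\sqrt A\le(1-\lambda^2)A=A'$, which says that
$\partial\Phi/\partial A\ge0$ at this point.

\emph{Step 2: the positive axis.} For $y=[1,v]$, keep $B$ and $\lambda$ fixed
and take $\sigma=\lambda\sqrt A$. Then $z=A^3=B^2t/(1+t)^2$ is concave in $t$,
and
\[
\Phi=1+3\lambda^2z^{1/3}+3(1-\lambda^2)^2z^{2/3}
+\bigl(B-(3\lambda-\lambda^3)z^{1/2}\bigr)^2 .
\]
By the AM--GM inequality,
\[
z^2\Phi''(z)\le\lambda z^{1/2}
\bigl(\tfrac12(3-\lambda^2)B-\tfrac43(1-\lambda^2)\bigr)\le0 .
\]
So $\ln\Phi$ lies below its tangent in $z$ at $v=v_0$. This tangent has
non-negative slope by Step 1. Substitute it for $\ln\Phi$ in
\[
2(\alpha-J)\ln(1-t)+\tfrac{2J}3\ln\tfrac{1+t}B+\alpha\ln\Phi
-2M\ln(1-\eta t^{1/3}),
\]
and call the result $g(t)$. Then $g(t_0)=G_c$, and $g'(t_0)=0$ by stationarity
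of $\cF$. Since $\eta<1/2$,
\[
-g''(t)\ge\frac{2(\alpha-J)}{(1-t)^2}+\frac49M\eta\,t^{-5/3}.
\]
The right side is at least $2\kappa$, by AM--GM and
$(1-t)^4t^{5/3}\le0.0323$. Integrating its second term alone gives
$G_c-g\ge\frac23M\eta v_0(1-v/v_0)^2(2+v/v_0)$. Thus $g\le G_c-D$.

\emph{Step 3: rotation.} Write the choice of Step 2 at $y=[1+s,s]$ as
$\zeta=\zeta_s$ and $\sigma=\zeta_s\nu(1+2s)$. With $W=s+s^2$ we have
$\nu^2=\lambda^2W/(1+4W)\le1/16$. At $y=[1+u,u]$ take
\[
\zeta=\zeta_s\exp(0.45\gamma\max\{U,0\}),\qquad\sigma=\zeta\nu(1+2u).
\]
Up to factors independent of $\phi$, the last three terms of $\Phi$ are
\[
\zeta^2|1+2u|^2,\qquad\zeta^4|u+u^2-\nu_1|^2,\qquad
\zeta^6|1+2u|^2|1+\nu_2(u+u^2)|^2,
\]
where
\[
\nu_1=\frac{\nu^2}{1-4\nu^2}\le\frac{\lambda^2W}{1+3W},\qquad
\nu_2=\frac{1-3\nu+4\nu^3}{1+\nu^3}\ge0.3 .
\]
It suffices to show that $\Phi$ is no larger than at $\phi=0$. Put
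$\tilde\gamma=v(1-v)\gamma$. Expanding the squares, and using
$0\le1-\cos2\phi\le4\gamma$, we get
\begin{align*}
|1+2u|^2&=(1+2s)^2\bigl(1-4\tilde\gamma/(1+v)^2\bigr),\\
|u+u^2-\nu_1|^2&\le(W-\nu_1)^2-2\gamma\bigl(s^3-\nu_1s(1+4s)\bigr)\\
&\le(W-\nu_1)^2-2\gamma W^2U,\\
|1+\nu_2(u+u^2)|^2&\le
(1+\nu_2W)^2\bigl(1-2\nu_2\tilde\gamma/(\nu_2+(1-v)^2)\bigr).
\end{align*}
The last line uses $(1+\nu_2W)^2\le(1+\nu_2s^2)(1+\nu_2(1+s)^2)$. With $a=1-v$,
\[
\frac4{(1+v)^2}+\frac{2\nu_2}{\nu_2+a^2}\ge
\bigl(1+a+\tfrac34a^2\bigr)+\Bigl(2-\frac a{\sqrt{\nu_2}}\Bigr)\ge2.7 .
\]
If $U\ge0$, none of the three terms increases, because
$\gamma U\le\tilde\gamma$. If $U<0$, then $\zeta=\zeta_s$. With $A$ denoting its
value at $\phi=0$, the first term falls by
$12\lambda^2A\tilde\gamma/(1+v)^2$, and the second rises by at most
$9\lambda^2A^2(1-v)^2\gamma$. The fall is at least the rise, since $A\le v$ and
$(1-v)(1+v)^2\le32/27$. \qed
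\end{proof}

The decay of $|C|$ under rotation has to offset the growth of the variable
factor. We quantify it next.

\begin{lemma}\label{lem:decay}
Let $0\le\phi\le1.103$. Then $\gamma\ge0.45\phi^2$, and
$f(v,\phi')\ge f(v,\phi)$ for $\phi\le\phi'\le\pi$. Moreover,
\[
f(v,\phi)\ge\phi^2\cdot\begin{cases}
0.55\cdot4v(1-v),&v\le0.4,\\
0.484,&0.4\le v\le0.5,\\
0.596-0.9v^3,&v\ge0.5.\end{cases}
\]
\end{lemma}

\begin{proof}
In this range $\gamma\le0.55$ and $\phi^2\le2\gamma+0.4\gamma^2$. Direct
expansion gives $e^{-f}=1-x+ax^2$, where $x=2H\gamma$ and
\[
H=\frac{3v(1-v)(1+2v)}{(1+v+v^2)^2}\le0.55,\qquad
a=\frac{(1+v+v^2)^2}{3(1+2v)^2}\le\frac13 .
\]
This is convex in $\gamma$. Its value at $\gamma=2$ is at most its value at any
$\gamma\le0.55$, because $2aH\cdot2.55\le1$. This proves the claim about
$\phi'$.

For all $v$ we have $f\ge x\ge0.9H\phi^2$. For $0.1\le v\le0.8$ we have
$a\le0.3$, so $f\ge x+0.2x^2$ and
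\[
f/\phi^2\ge\min\{H,(H+0.22H^2)/1.11\}\ge\min\{H,\ 1.079H-0.0402\}.
\]
The last bound also holds for $v\ge0.8$, where $H<0.22$.

The function $H$ is log-concave, and $H/(4v(1-v))$ is decreasing. This ratio
exceeds $0.62$ at $v=0.3$ and exceeds $0.55$ at $v=0.4$. Also $H>0.52$ on
$[0.3,0.4]$ and $H\ge24/49$ on $[0.4,0.5]$. These facts give the first two
cases. The third follows from $H\ge0.59-0.83v^3$ for $v\ge0.5$. To verify this,
clear the denominator and put $v=0.6+z$. The difference, with rounded
coefficients, is
\[
0.0062+0.022z+z^2(2.07+16.1z)+z^4(23.8+14.7z)+z^6(5.15+0.83z).
\]
Each pair of terms is non-negative for $z\ge-0.1$. \qed
\end{proof}

We can now define the remaining columns of Table~\ref{tb}. Let
\begin{align*}
P&=\min\bigl\{0.55(\alpha-J),\ (\alpha-J)(0.596-0.9\bar v^3)
+0.4J(\bar v(1-\bar v)-0.6\bar\lambda^2)\bigr\},\\
P_1&=3-0.76J_1 .
\end{align*}
The entries $\Lambda$ and $\mu$ satisfy
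\begin{equation}\label{eq:Lmu}
\Lambda\le0.08\Bigl(b^2P-\frac{(b-1)^2M}{1.93+2\sqrt{R_1}/Q}\Bigr),\qquad
\mu\ge\frac{(0.08\,b^2P_1)^2}{4\kappa}.
\end{equation}
In both inequalities the worst case is $J=J_2$, $\eta=\underline\eta$, and this
is where they are evaluated. Put $L=\ln(1+2c)$ and
\[
e(z)=\frac{cz}{1+(1/6+c/2)z}-\Lambda z+\mu z^2 .
\]
The entry $\cE$ satisfies
\begin{equation}\label{eq:E}
\cE\ge\max\Bigl\{\max_{0\le z\le3}e(z),\quad L-3\Lambda+9\mu,\quad
L-\tfrac43(10-2J_2)\underline\eta\,\underline v\Bigr\}.
\end{equation}
Since $e''$ is increasing, $e$ has at most one interior local maximum.

\begin{lemma}\label{lem:contour}
For $0<J\le2.39$ we have $E_j\le n^{O(1)}e^{(S+\cE)n}$, uniformly in $j$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:exact}(b) with the matrix obtained from $X$ by replacing $Q$
with $Qe^{i\theta'}$. Here $x$ is the multiple of $(1,\omega e^{i\theta})$ for
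which this matrix has the form $xx^*+x'x'^*$. By (\ref{eq:V2}), for every
$\theta'$,
\begin{equation}\label{eq:var}
\Gamma:=\tfrac1n\ln\|a_j(1,\omega e^{i\theta})\|^2-G_v\le
\ln\bigl(1+c(1-\cos5\theta')\bigr)+\frac M\varrho(\theta-\theta')^2,
\end{equation}
where $\varrho=2(\sqrt R/Q-1)\le(R+\omega^2-2Q\omega)/(Q\omega)$. Taking
$\theta'=\theta$ shows that $\Gamma\le L$.

Let $z=25\theta'^2/2\le3$. The logarithm in (\ref{eq:var}) is at most the first
term of $e(z)$. This follows from $c^2\le1/5$ and the series bounds
\[
\frac z{1-\cos5\theta'}\ge1+\frac z6+\frac{z^2}{60},\qquad
\frac1{\ln(1+x)}\ge\frac1x+\frac12-\frac x{12}.
\]

We choose $\phi$ to be an odd function of $\theta$. For
$0\le\theta'\le\sqrt{0.24}$, set
\[
\theta=\Bigl(1+\frac{(b-1)\varrho}{3.93+\varrho}\Bigr)\theta',\qquad
\phi=-b\theta' .
\]
Let $\theta_1$ and $-\phi_1$ be the values at $\theta'=\sqrt{0.24}$. For
$\theta\ge\theta_1$, set $\phi=-\max\{\phi_1,\theta\}$. Then $\phi_1\le1.103$,
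and $\psi=\theta+\phi$ satisfies $|\psi|\le0.613$. In this range
$-\ln\cos^2(\psi/2)\le\psi^2/3.93$.

Put $\rho=4v(1-v)$ for $v\le1/2$ and $\rho=1$ for $v\ge1/2$. Since
$\omega\le1$,
\[
\ln|1+\xi u|^2-2\ln(1+\omega s)\ge\ln\bigl(1-\rho\sin^2(\psi/2)\bigr)
\ge-\rho\,\psi^2/3.93 .
\]
We claim that on the whole contour
\[
\Psi:=\tfrac1n\ln\frac{\|a_j(1,\xi)\|^2\|b_j(1,u)\|^2}{|1+\xi u|^{2(N-2j)}}
-G_v-G_c\le\cE .
\]
Let $\hat\phi=\min\{|\phi|,\phi_1\}$ and $\Xi=P\hat\phi^2-M\psi^2/3.93$. The
derivative of $v(1-v)$ with respect to $t$ is at least $-1/3$. So
Lemmas~\ref{lem:clause} and~\ref{lem:decay} give
\begin{equation}\label{eq:Psi}
\Psi\le\Gamma-\rho\,\Xi+P_1\hat\phi^2\max\{t-\bar v^3,0\}-D .
\end{equation}

First let $v\ge1/2$. Since $t_0\le\bar v^3$, the last two terms of
(\ref{eq:Psi}) sum to at most $P_1^2\hat\phi^4/(4\kappa)$. If
$|\theta|\le\theta_1$, then
\[
\frac{(\theta-\theta')^2}\varrho+\frac{\psi^2}{3.93}
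=\frac{(b-1)^2\theta'^2}{3.93+\varrho},
\]
so (\ref{eq:Lmu}) and (\ref{eq:var}) yield $\Psi\le e(z)$. If
$|\theta|\ge\theta_1$, then $\Gamma\le L$ and $\Xi\ge3\Lambda$, so
$\Psi\le L-3\Lambda+9\mu$. In both cases we have also shown that
$\Gamma-\Xi\le\cE$.

Now let $v\le1/2$. Then $1-\rho=(1-2v)^2\le(1-v/v_0)^2$, and therefore
\[
\Psi\le\rho(\Gamma-\Xi)+(1-\rho)\bigl(L-\tfrac43M\eta v_0\bigr)\le\cE .
\]
This proves the claim. The integral $\int|du|/|1+\xi u|^2$ is bounded, and
$f_j\ge e^{Nh(\delta)}/(N+1)^2$. The lemma follows from (\ref{eq:int}) and
(\ref{eq:value}). \qed
\end{proof}

\begin{lemma}\label{lem:tail}
There is $j_0=O(\ln n)$ such that $\sum_{j>j_0}E_j=o(e^{2\Sigma n})$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:rows} and~\ref{lem:contour}, the first row gives
$E_j\le n^{O(1)}e^{2\Sigma n-c_0j}$, and the other rows give
$E_j\le n^{O(1)}e^{0.0353n}$. For $J\ge2.39$, apply Lemma~\ref{lem:exact}(c) to
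$X=\left(\begin{smallmatrix}1&0.35\\0.35&0.82\end{smallmatrix}\right)$. The
resulting growth rate is at most
\[
\ln0.8712+\tfrac{10}3\ln1.8557-10\ln0.6975-10h(0.239)<0.027 .
\]
Since $2\Sigma>0.0358$, the lemma follows. \qed
\end{proof}

In the next section we evaluate the remaining terms and show that short cycles
account for all of the variance.

\section{Lower Bound on Threshold via Short Cycles}

From now on $q=q_*$. Define
\[
\epsilon_1=\frac q{(1+q)^2},\qquad\epsilon_2=-\frac{q^2}{1+q},\qquad
\Theta=10\epsilon_1^2+8\epsilon_2^2=0.77\ldots
\]
The vectors
\[
x_*=(1,Q),\quad x'=(-q-q^2,Q),\qquad
y_*=\frac{[1,q]}{1-q^3},\quad y'=\frac{[q^2,1]}{(1+q)(1-q^3)}
\]
form dual bases. Normalize $\cV$ and $\cC$ by their values with all arguments
equal to $x_*$ and $y_*$. Using $Q^5=1-q-q^2$, one finds the following.
\begin{itemize}
\item Replacing one argument by $x'$ or $y'$ gives $0$.
\item Replacing two arguments of $\cV$ by $x'$ gives $-1$ if they belong to
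opposite literals, and $q+q^2$ if they belong to the same literal.
\item Replacing two arguments of $\cC$ by $y'$ gives $-\epsilon_1$.
\end{itemize}

\begin{lemma}\label{lem:moments}
We have $E\chi\sim Ke^{\Sigma n}$ with $K\neq0$, and
$\limsup E\chi^2/(E\chi)^2\le(1-\Theta)^{-1/2}$.
\end{lemma}

\begin{proof}
Use the contour of Lemma~\ref{lem:contour} for $J=0$, with $v_0=q$, $\eta=q^2$
and $\theta'=\theta$. Inequality (\ref{eq:Psi}) remains valid. Indeed,
$a_0=V^n$ and $b_0=C^m$ are explicit, and of Lemma~\ref{lem:clause} only the
bound on $g''$ is needed, with $\Phi=1$.

In the first row, $e(z)/z$ is bounded above by a negative constant on $(0,3]$,
and the other two entries of (\ref{eq:E}) are negative. This stays true when
$\mu$ is slightly increased, which leaves a positive fraction of $D$ unused. Put
$F=V(\xi)C(u)^\alpha/(1+\xi u)^{10}$. We conclude that on the contour
\[
|F|\le\exp\bigl(\Sigma-c_1(\theta^2+(t-t_0)^2)\bigr)
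\]
for a constant $c_1>0$. The point $\theta=0$, $t=t_0$ corresponds to
$(x_*,y_*)$. It is a critical point of $F$ by the first item above, and
$F=e^\Sigma$ there. The Hessian of $\ln F$ along the contour has negative
definite real part. Laplace's method therefore gives $Z_0\sim Ke^{\Sigma n}$ with
$K\ne0$. Taking the absolute value of the integrand in (\ref{eq:int}) gives
$O(e^{\Sigma n})$.

Now let $1\le j\le j_0$, and use the same contour. By
Lemma~\ref{lem:exact}(b), the integrand has norm at most
$n^{O(j)}|F|^{n-j}/|1+\xi u|^2$. So points at distance more than $n^{-1/3}$ from
the critical point are negligible.

For $x$ near $x_*$, choose $x'(x)$ with $x\wedge x'(x)=x_*\wedge x'$ and
$\cV(x'(x),x,\dots,x)=0$. Lemma~\ref{lem:exact}(b) shows that the holomorphic
function $\hat a_j=(x_*\wedge x')^ja_j/V^n$ satisfies
\[
\|\hat a_j(x)\|^2\le\bigl(1+O(|x-x_*|)\bigr)^jA_j,\qquad
A_j=\coef\Bigl(\bigl(1+\omega_v\epsilon^2
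+K'\textstyle\sum_{i=3}^{10}\epsilon^i\bigr)^n,\epsilon^j\Bigr).
\]
Here $\omega_v=25+20(q+q^2)^2$ and $K'$ is a constant. Cauchy's estimate on a
disc of radius $1/j_0$ gives $\hat a_j(x)=\hat a_j(x_*)+o(\sqrt{A_j})$ for
$|x-x_*|=O(n^{-1/3})$. The same argument applies to $b_j$, with a coefficient
$B_j$ defined from $m$ and $\omega_c=3\epsilon_1^2$. Since
$|x_*\wedge x'|\,|y_*\wedge y'|=1$, we obtain, uniformly in $j\le j_0$,
\[
E_j/E_0\le(1+o(1))A_jB_j/f_j+o(1/n).
\]

We have $f_j\sim N^j/j!$ and $4nm\omega_v\omega_c/N^2=\Theta$. Evaluating the
generating function at $\epsilon^2=j/(2n\omega_v)$ gives
$A_j\le(1+o(1))(2en\omega_v/j)^{j/2}$, and likewise for $B_j$. Hence
$A_jB_j/f_j=O(\sqrt j\,\Theta^{j/2})$. For fixed $j$ this ratio tends to
$\binom j{j/2}(\Theta/4)^{j/2}$ if $j$ is even, and to $0$ if $j$ is odd.
Together with the term $j=0$, these limits sum to $(1-\Theta)^{-1/2}$. Dominated
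convergence and Lemma~\ref{lem:tail} finish the proof. \qed
\end{proof}

We conclude by the small subgraph conditioning method of Robinson and Wormald
\cite{RW,Jan}, which was applied to regular formulas in \cite{CW}. We use an
$L^2$ form of it, since $\chi$ can be negative.

\begin{proof}[of Theorem~\ref{thm:chi}]
Let $T_{li}$ count the cycles through $l$ variables and $l$ clauses in which
exactly $i$ variables are entered and left through the same literal. By the
standard count in the configuration model, the joint moments of the $T_{li}$
converge to those of independent Poisson variables $T^\infty_{li}$ with means
\[
\lambda_{li}=\frac1{2l}\binom li8^i10^{l-i}.
\]
Put $\delta_{li}=\epsilon_1^{l-i}\epsilon_2^i>-1$. Then
$\sum\lambda_{li}\delta_{li}^2=-\frac12\ln(1-\Theta)<\infty$. Consequently, as
in \cite{Jan}, the product
\[
\mathcal W=\prod_{l,i}(1+\delta_{li})^{T^\infty_{li}}e^{-\lambda_{li}\delta_{li}}
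\]
converges in $L^2$, is almost surely positive, and has
$E\mathcal W^2=(1-\Theta)^{-1/2}$.

Condition on a bounded number of edges of $\Pi$. The conditional expectation of
$\chi$ is given by (\ref{eq:int}) with $j=0$ on the remaining slots. The
variables and clauses meeting those edges are replaced by their contraction
along the edges, which is a fixed polynomial in $\xi$ and $u$. Laplace's method
applies as before. The conditional expectation, divided by $E\chi$, converges to
the value of the normalized contraction at $(x_*,y_*)$.

For vertex-disjoint cycles, expand each edge in the dual bases. By the three
items above, only the term without primed vectors and the term with all vectors
primed survive on a cycle. So each cycle contributes a factor $1+\delta_{li}$.
Tuples of distinct cycles which are not vertex-disjoint have expected number
$O(1/n)$, and so contribute $o(1)$. Hence, for falling factorials,
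\[
E\Bigl[\frac\chi{E\chi}\prod(T_{li})_{k_{li}}\Bigr]\to
\prod\bigl(\lambda_{li}(1+\delta_{li})\bigr)^{k_{li}}
=E\Bigl[\mathcal W\prod(T^\infty_{li})_{k_{li}}\Bigr].
\]
By Lemma~\ref{lem:moments}, every real polynomial $p$ in finitely many cycle
counts therefore satisfies
\[
\limsup E\bigl(\chi/E\chi-p(T)\bigr)^2\le
E\bigl(\mathcal W-p(T^\infty)\bigr)^2 .
\]
Polynomials are dense in $L^2$ of independent Poisson variables, so the right
side can be made arbitrarily small. Thus $\chi/E\chi\to\mathcal W$ in
distribution. \qed
\end{proof}

\section{Bounds on Threshold}\label{sec:bounds}

\begin{proof}[of Theorem~\ref{thm:main}]
For $r=5$, Theorem~\ref{thm:chi} gives $\chi\ne0$ w.h.p., so the formula is
satisfiable w.h.p. Let $\mathcal N$ be the number of solutions. By
\cite{BDIS,RARS}, $E\mathcal N\to0$ when $\alpha>3.7823$. This covers $r\ge6$.

For $r\le4$ we use the following result of \cite[Theorem 2 and Table 1]{RARS}.
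Write $E\mathcal N^2$ as a sum over the fraction of variables on which two
assignments agree. For $r=4$, the growth rate of the summand has its unique
maximum at $1/2$. The growth rate is affine in $r$, and at $r=0$ its unique
maximum is also at $1/2$. So the same holds for $r\le3$.

Let $q=(\sqrt5-1)/2$, so that $\epsilon_1=-\epsilon_2=\sqrt5-2=:\epsilon$.
Consider independent satisfying clause patterns in $\{\pm1\}^3$, each weighted
by $q$ per true literal. Their entries have mean $0$, and two entries of one
pattern have covariance $-\epsilon$. The inner product of two patterns has
variance $3(1+2\epsilon^2)$ and is uncorrelated with the sums of their entries.

Take two assignments that agree on $(n+x\sqrt n)/2$ variables. By the local
limit theorem, the probability that both are solutions, divided by the squared
probability that one is, is asymptotic to
\[
(1+2\epsilon^2)^{-1/2}\exp\Bigl(\frac{2r\epsilon^2x^2}{1+2\epsilon^2}\Bigr).
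\]
Laplace's method sums this against the standard Gaussian weight in $x$, and
gives
\[
E\mathcal N^2/(E\mathcal N)^2\to(1-\Theta_r)^{-1/2},\qquad
\Theta_r=2(2r-1)\epsilon^2<1 .
\]
The proof of Theorem~\ref{thm:chi} now applies to $\mathcal N$, with $2r-2$ and
$2r$ in place of $8$ and $10$ in $\lambda_{li}$. Here $V=2\xi^r$, and the
contour is $\omega=1-q^2$, $\phi=-\theta$. It has a unique non-degenerate
maximum, because $|V|$ is constant, $C$ has positive coefficients, and
$\frac13\ln(1-t)-\ln(1-q^2t^{1/3})$ is strictly concave. So $\mathcal N>0$
w.h.p. \qed
\end{proof}

The last computation explains why the method of \cite{RARS} stops at $r=4$. We
have $\Theta_5=18(\sqrt5-2)^2=1.003\ldots>1$. So at $r=5$ the agreement fraction
$1/2$ is a local minimum of the growth rate, and
$E\mathcal N^2/(E\mathcal N)^2$ grows exponentially. Passing from $\mathcal N$
to $\chi$ lowers this parameter to $0.77$. Table~\ref{tb:final} summarizes the
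resulting bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method&$r$&$\alpha$&Conclusion\\
\hline
Second moment of $\mathcal N$ \cite{RARS}&$4$&$8/3$&
satisfiable with positive probability\\
Second moment of $\chi$&$5$&$10/3$&satisfiable w.h.p.\\
First moment of $\mathcal N$ \cite{BDIS}&$6$&$4$&unsatisfiable w.h.p.\\
\hline
\end{tabular}
\medskip
\caption{Bounds for strictly regular random $3$-SAT.}\label{tb:final}
\end{table}

Two problems are not addressed here. The first is the threshold for formulas
which mix the degrees $5$ and $6$. The second is larger clause length.
Lemma~\ref{lem:exact} extends to every $k$ and $r$, but the estimates on the
contour would have to be redone.

\begin{thebibliography}{99}
\bibitem{AV} D. Achlioptas and F. Vorobyev, \emph{The random $k$-SAT threshold},
arXiv:2612.21251 (2026).
\bibitem{BDIS} Y. Boufkhad, O. Dubois, Y. Interian and B. Selman, \emph{Regular
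random $k$-SAT: properties of balanced formulas}, J. Automated Reasoning 35
(2005).
\bibitem{BZ} A. Braunstein and R. Zecchina, \emph{Survey propagation as local
equilibrium equations}, J. Stat. Mech. (2004).
\bibitem{CZ} M. Castellana and L. Zdeborov\'a, \emph{Adversarial satisfiability
problem}, arXiv:1011.1273.
\bibitem{CP} A. Coja-Oghlan and K. Panagiotou, \emph{The asymptotic $k$-SAT
threshold}, arXiv:1310.2728; extended abstract in STOC 2014.
\bibitem{CW} A. Coja-Oghlan and N. Wormald, \emph{The number of satisfying
assignments of random regular $k$-SAT formulas}, arXiv:1611.03236.
\bibitem{FH} W. Fulton and J. Harris, \emph{Representation Theory: A First
Course}, Springer, 1991, Lectures 4 and 6.
\bibitem{Jan} S. Janson, \emph{Random regular graphs: asymptotic distributions
and contiguity}, Combin. Probab. Comput. 4 (1995).
\bibitem{KD} J. Kent-Dobias, \emph{On the topology of solutions to random
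continuous constraint satisfaction problems}, arXiv:2409.12781.
\bibitem{KSS} L. Kroc, A. Sabharwal and B. Selman, \emph{Counting solution
clusters in graph coloring problems using belief propagation}, NIPS 2008.
\bibitem{MMW} E. Maneva, E. Mossel and M. Wainwright, \emph{A new look at survey
propagation and its generalizations}, J. ACM 54 (2007).
\bibitem{RARS} V. Rathi, E. Aurell, L. Rasmussen and M. Skoglund, \emph{Bounds
on threshold of regular random $k$-SAT}, arXiv:1002.1290.
\bibitem{RW} R. Robinson and N. Wormald, \emph{Almost all regular graphs are
Hamiltonian}, Random Structures Algorithms 5 (1994).
\end{thebibliography}
\end{document}
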